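\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb,stmaryrd}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\esssup}{ess\,sup}
\newcommand{\ZBH}{\widehat Z_{BH}}
\newcommand{\ZRB}{\widehat Z_{RB}}
\newcommand{\ZDM}{\widehat Z_{DM}}

\begin{document}

\title{Sharp variance bounds for the balance heuristic\\ with randomly selected proposals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When $N$ importance points are drawn from proposals picked at random out of a large pool, they can be weighted by the mixture of the sampled proposals (the balance heuristic) or by the mixture of the whole pool (the Rao-Blackwellized estimator). For proposals bounded away from zero and infinity, Medina-Aguayo and Everitt placed the difference of the two variances between $-\tilde C_-/N$ and $\tilde C_+/N^2$. We close the gap between these orders: the difference equals $-\tau^2/N+B/N^2+o(N^{-2})$ for explicit $\tau$ and $B$. For a finite pool this holds whenever the variance is finite. The accompanying non-asymptotic bounds do not involve the size of the pool, and they extend to infinite pools. For bounded proposals we find the optimal upper constant for every $N$, and the optimal lower constant valid for all $N$. It follows that the balance heuristic eventually has the strictly smaller variance, unless the label distribution is Kullback--Leibler optimal. Finally, we disprove a conjecture of Mukerjee and Elvira that random selection never improves on one draw per proposal, and we show that it holds up to a universal factor.
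\end{abstract}

\section{Introduction}

Importance sampling estimates of a normalising constant are often built from several proposal distributions, since a single one seldom covers the target well. The usual way of combining the draws is the balance heuristic of \citet{VG95}, which divides the target by the mixture of the proposals that were used (see also \citealp{H95,OZ00}). If the pool holds far more proposals than the number $N$ of importance points, those to be used can be selected by sampling their labels. The resulting estimator is scheme R2 of \citet{E19}, and for a continuum of labels it is the stochastic multiple importance sampling estimator of \citet{W20}. Its natural competitor is the Rao-Blackwellized estimator, scheme R3, which needs the mixture density of the whole pool at every point.

It is therefore useful to know how much accuracy is lost by evaluating only the sampled proposals. Let $\Delta_N$ be the relative variance of the balance heuristic minus that of the Rao-Blackwellized estimator. Theorem 1 of \citet{ME19} states that, for a finite pool of densities with values in an interval $[C_-,C_+]\subset(0,\infty)$,
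\begin{equation}\label{eq:old}
-\frac{\tilde C_-}{N}\le\Delta_N\le\frac{\tilde C_+}{N^2}
\end{equation}
for some positive constants. This determines neither the sign nor the order of $\Delta_N$, and the hypothesis excludes Gaussian proposals. Those authors note that $\tilde C_-=0$ is possible for two draws from two equally likely proposals, and they leave the general case open. Later, for $N$ equally likely proposals, \citet{MuE22} proved that the balance heuristic is no worse than weighting each point by its own proposal. On numerical evidence they conjectured that it is no better than the deterministic mixture estimator, scheme N3. That inequality would be a lower bound for $\Delta_N$, and it is known for $N=2$ \citep{E19}. We are not aware of sharper comparisons.

Two other lines of work are related. \citet{HYE07} showed that replacing the parameter of a proposal by its maximum likelihood estimate reduces the variance of the limiting normal law. Label frequencies estimate the mixture weights, so for a fixed finite pool their result suggests the leading term found below, although it does not control the variance at any finite $N$. \citet{AKW26} give finite-sample error bounds for independent draws from a random proposal. Here the draws are stratified over the sampled proposals, and this is what produces the leading term.

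In Section \ref{sec:var} we obtain the first two terms of $\Delta_N$, with two-sided remainder bounds and no boundedness assumption (Theorem \ref{thm:exp}). We then return to bounded proposals and find the optimal constants in \eqref{eq:old} (Theorem \ref{thm:sharp}), using an extension of the Kantorovich inequality to sample means. Section \ref{sec:order} answers the question about $\tilde C_-$ and disproves the conjecture of Mukerjee and Elvira (Theorem \ref{thm:dm}). Section \ref{sec:disc} discusses what remains open.

\section{The balance heuristic and its variance}\label{sec:var}

\subsection{Overview of the estimators}

Let $\pi=\tilde\pi/Z$ be a probability density with respect to a $\sigma$-finite measure $\mu$ on $\mathcal X$. Integrals over $\mathcal X$ are taken with respect to $\mu$. Let $\alpha$ be a distribution on a measurable space of labels, and let $q_l(x)$ be a jointly measurable family of probability densities, each positive wherever $\pi$ is. We speak of a \emph{finite pool} when the labels are $\llbracket1,K\rrbracket=\{1,\dots,K\}$ and every $\alpha_l>0$. Write $\psi=\int q_l\,\alpha(dl)$ for the mixture; there is no loss in assuming $0<\psi<\infty$.

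Draw independent pairs $(L_n,X_n)$, $n\in\llbracket1,N\rrbracket$, with $L_n\sim\alpha$ and $X_n\mid L_n\sim q_{L_n}$. The two estimators of $Z$, both unbiased, are
\[
\ZBH=\sum_{n=1}^N\frac{\tilde\pi(X_n)}{\sum_{k=1}^Nq_{L_k}(X_n)},\qquad
\ZRB=\frac1N\sum_{n=1}^N\frac{\tilde\pi(X_n)}{\psi(X_n)},
\]
and $\Delta_N=\var(\ZBH/Z)-\var(\ZRB/Z)$.

Throughout, $L$ and $L'$ are independent draws from $\alpha$. The symbols $E_\pi$ and $\var_{q_l}$ act on the argument $x$ only, with any labels held fixed. Set
\[
w=\frac\pi\psi,\qquad r_l=\frac{q_l}\psi,\qquad m_l=\int wq_l=E_\pi(r_l),\qquad
\sigma^2=E_\pi(w)-1,\qquad\tau^2=\var(m_L).
\]
Note that $E\{r_L(x)\}=E(m_L)=1$. Since $\var(\ZRB/Z)=\sigma^2/N$, we always assume $\sigma^2<\infty$, so that $\Delta_N$ is defined. The quantity $\tau^2$ is the part of $\sigma^2$ explained by the label:
\begin{equation}\label{eq:anova}
\sigma^2-\tau^2=E\{\var_{q_L}(w)\}.
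\end{equation}
Finally, let $\bar r=N^{-1}\sum_{n=1}^Nr_{L_n}$ and, where $\pi(x)>0$, define
\[
\chi(x)=E\{r_L(x)^2\},\qquad \delta_N(x)=E\{1/\bar r(x)\}-1,\qquad \bar m(x)=E\{m_Lr_L(x)\}.
\]
By Jensen's inequality $\chi\ge1$ and $\delta_N\ge0$. We write $D_N=E_\pi(w\delta_N)$ and $\osc(m)=\sup_lm_l-\inf_lm_l$.

\subsection{Expansion for unbounded proposals}

Our first result identifies $\Delta_N$ up to second order. Its proof, like all the others, is given in Appendix 1.

\begin{theorem}\label{thm:exp}
\begin{enumerate}
\item[(a)] Suppose that $\var(\ZBH)$ is finite for one sample size $M$. Then it is finite for every $N\ge M$, $D_N$ decreases to zero, and for $N\ge M$
\begin{equation}\label{eq:first}
-2\tau D_N^{1/2}\le N\Delta_N+\tau^2\le2\tau D_N^{1/2}+D_N.
\end{equation}
In particular $N\Delta_N\to-\tau^2$.

\item[(b)] For $M\ge1$ let
\[
C_1=2\osc(m)E_\pi(\chi),\qquad C_2=E_\pi\left[w\{2(\chi-1)+M\chi\delta_M\}\right],
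\]
and suppose that $\osc(m)$, $E_\pi(\chi)$ and $C_2$ are finite. Then, for every $N\ge M$,
\begin{equation}\label{eq:second}
-\frac{C_1}{N^2}\le\Delta_N+\frac{\tau^2}N\le\frac{C_1+C_2}{N^2}.
\end{equation}
Moreover $\Delta_N=-\tau^2/N+B/N^2+o(N^{-2})$, where
\begin{equation}\label{eq:B}
B=E\left[\var_{q_L}\{w(r_{L'}-1)\}\right]+2E_\pi\left[E\{(m_L-\bar m)r_L^2\}\right].
\end{equation}

\item[(c)] Consider a finite pool. If $\int\pi^2/q_l<\infty$ for every $l$, then the conditions of (b) hold with $M=1$. Otherwise $\var(\ZBH)=\infty$ for every $N$.
\end{enumerate}
\end{theorem}

\begin{remark}
Inequality \eqref{eq:second} implies \eqref{eq:old}. Hence, for a finite pool, the condition in (c) is necessary and sufficient for \eqref{eq:old}, and the two-term expansion holds whenever \eqref{eq:old} does.
\end{remark}

The constants $C_1$ and $C_2$ depend on the pool through moments only. This matters when $K\gg N$, as the Gaussian model of \citet{ME19} illustrates.

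\begin{example}[Running example]
Let $\pi$ be the $\mathcal N(0,1)$ density and $q_l$ the $\mathcal N(\nu_l,2)$ density, with $|\nu_l|\le A$. No positive $C_-$ exists. However, the ratio of any two such proposals is at most $k(x)=\exp(A|x|+A^2/4)$. This gives $\chi\le k$, $\delta_1\le k$, $m_l\le E_\pi(k)$ and $w\le\sqrt2\,k$. Thus \eqref{eq:second} holds for all $N\ge1$ with
\[
C_1\le2\{E_\pi(k)\}^2,\qquad C_2\le3\sqrt2\,E_\pi(k^3).
\]
These bounds are finite, and they are the same for every $K$ and every $\alpha$.
\end{example}

\subsection{Optimal constants for bounded proposals}

We next assume that, for some $\kappa>1$,
\begin{equation}\label{eq:kappa}
q_l(x)\le\kappa\,q_{l'}(x)\qquad\text{for all }l,\ l'\text{ and }x.
\end{equation}
This is weaker than the hypothesis behind \eqref{eq:old}, which implies it with $\kappa=C_+/C_-$. Define $\rho=(\kappa-1)/(\kappa+1)$ and
\begin{equation}\label{eq:Gamma}
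\Gamma_N(\kappa)=\max_{0\le p\le1}E\left\{\frac{N+(\kappa-1)Np}{N+(\kappa-1)J}\right\}-1,\qquad J\sim Binom(N,p).
\end{equation}

\begin{theorem}\label{thm:sharp}
Assume \eqref{eq:kappa}. Then, for any $\alpha$ and every $N\ge1$,
\begin{gather}
-\frac{\rho^2\sigma^2}N\le\Delta_N\le\frac{(1+\sigma^2)\Gamma_N(\kappa)}N,\label{eq:sharp}\\
\left|\Delta_N+\frac{\tau^2}N\right|\le1.6\,(1+\sigma^2)\frac{(\kappa-1)^2}{\kappa N^2},\label{eq:rem}
\end{gather}
and
\begin{equation}\label{eq:kant}
\frac{(\kappa-1)^2}{8\kappa N}\le\Gamma_N(\kappa)\le\frac{N^N}{(N+1)^{N+1}}\,\frac{(\kappa-1)^2}\kappa<\frac{(\kappa-1)^2}{e\kappa N}.
\end{equation}
In \eqref{eq:sharp}, the number $\Gamma_N(\kappa)$ cannot be lowered for any $N$ and $\kappa$, and $\rho^2$ is the smallest coefficient valid for all $N$. Both statements remain true among pools of two densities with values in an interval $[C_-,\kappa C_-]$.
\end{theorem}

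Since $\Delta_N+\tau^2/N\ge\Delta_N$, the factor $1.6$ in \eqref{eq:rem} cannot be replaced by anything below $1/8$. The remainder bound therefore has the right order in $N$ and $\kappa$ simultaneously.

The proof shows that independent copies $Q_1,\dots,Q_N$ of a random variable with values in $[1,\kappa]$ satisfy
\[
E(Q_1)\,E\left(\frac N{Q_1+\dots+Q_N}\right)\le1+\frac{N^N}{(N+1)^{N+1}}\,\frac{(\kappa-1)^2}\kappa.
\]
For $N=1$ this is the classical Kantorovich inequality. For each $N$ the coefficient is the best one that is free of $\kappa$; see \eqref{eq:largekappa}.

\begin{remark}
The proof in \citet{ME19} arrives at the value $\tilde C_+=(1+\sigma^2)\kappa^{1/N}\log\kappa$. By Theorem \ref{thm:sharp}, this value cannot be valid when $N\ge2$ and $\kappa$ is large, because the worst case grows linearly in $\kappa$. The statement \eqref{eq:old} itself is unaffected, and one may take $\tilde C_+=(1+\sigma^2)(\kappa-1)^2/(e\kappa)$.
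\end{remark}

Condition \eqref{eq:kappa} gives an upper bound that is uniform over targets. The pools with this property can be described exactly.

\begin{proposition}\label{prop:unif}
Suppose that $\mu$ is non-atomic and that all the proposals are positive. Then, with the supremum taken over all targets with $\sigma^2<\infty$,
\[
\sup_\pi\frac{N\Delta_N}{1+\sigma^2}=\esssup_x\delta_N(x).
\]
There is a constant $C$ such that $\Delta_N\le C(1+\sigma^2)/N^2$ for all these targets and all $N$ if and only if both $E(r_L^2)$ and $E(1/r_L)$ are essentially bounded.
\end{proposition}

\section{Ordering the estimators}\label{sec:order}

\subsection{Comparison with the Rao-Blackwellized estimator}

We can now decide when $\tilde C_-=0$ is allowed in \eqref{eq:old}. For a label distribution $\beta$ write $\psi_\beta=\int q_l\,\beta(dl)$.

\begin{corollary}\label{cor:sign}
Suppose that $\var(\ZBH)$ is finite for some sample size. If $\tau=0$, then $\Delta_N\ge0$ for every $N$. If $\tau>0$, then $\Delta_N<0$ for all large $N$; under the conditions of Theorem \ref{thm:exp}(b) it suffices that $N\ge M$ and $N>(C_1+C_2)/\tau^2$. Furthermore, $\tau=0$ if and only if $\alpha$ minimises $\mathrm{KL}(\pi\,\|\,\psi_\beta)$ over all $\beta\ll\alpha$.
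\end{corollary}

The last equivalence is the familiar fixed-point description of optimal mixture weights, used for adaptive importance sampling by \citet{D07}. So, unless the weights are exactly optimal, evaluating the whole pool eventually gives a larger variance for the same number of importance points.

\begin{example}[Running example continued]
The function $e^{x^2/4}\psi(x)$ is log-convex, so $w$ is log-concave; it is also integrable. The value $m_l$ is the convolution of $w$ with the $\mathcal N(0,2)$ density, evaluated at $\nu_l$. This convolution is log-concave and analytic, and it vanishes at infinity, so it takes the value one at most twice. Hence $\tau>0$ for every finite pool with at least three distinct means, whatever its weights, and $\ZBH$ eventually has the smaller variance.
\end{example}

One might still hope for $\Delta_N\ge0$ at small sample sizes. The next result shows how little the known case $N=K=2$, $\alpha_1=1/2$ can be extended.

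\begin{proposition}\label{prop:small}
Fix positive weights $\alpha_{1:K}$ with $K\ge2$. If $N\ge3$, or if $N=2$ and $\min_l\alpha_l<1/4$, then there are a target and positive proposals on a two-point space for which $\Delta_N<0$. If $N=K=2$ and $1/4\le\alpha_1\le3/4$, then $\Delta_2\ge0$ for all targets and proposals.
\end{proposition}

\subsection{Comparison with the deterministic mixture}

Let $K=N$ and let $\alpha$ be uniform. The deterministic mixture estimator $\ZDM$ is the balance heuristic with exactly one draw from each proposal. By \eqref{eq:anova}, $\var(\ZDM/Z)=(\sigma^2-\tau^2)/N$. \citet[Section 4]{MuE22} conjectured that
\begin{equation}\label{eq:conj}
\var(\ZBH)\ge\var(\ZDM)
\end{equation}
for every $N$. Equivalently $\Delta_N\ge-\tau^2/N$, so that the left side of \eqref{eq:second} could be replaced by zero. This is false, but it can fail only by a bounded factor.

\begin{theorem}\label{thm:dm}
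Let $K=N\ge2$ and let $\alpha$ be uniform.
\begin{enumerate}
\item[(a)] Take $\mathcal X=\{0,1\}$, $c=N^{-2}$ and
\[
q_1(1)=\frac{c+N}{2c+N},\qquad \pi(1)=q_2(1)=\dots=q_N(1)=\frac c{2c+N}.
\]
Then $\var(\ZBH)/\var(\ZDM)$ is less than $0.86$ for $N=8$, and it converges to $1-1/e$ as $N\to\infty$.
\item[(b)] For all targets and proposals, $\var(\ZBH)\ge\var(\ZDM)/(15e)$.
\end{enumerate}
\end{theorem}

In (a) the pool holds one poor proposal. Random selection misses it with probability close to $1/e$, and the estimate is then exact. Selecting it a few times does hardly more harm than selecting it once, as the deterministic scheme always does. The example transfers to an interval by using piecewise constant densities.

\section{Discussion}\label{sec:disc}

Whenever its variance is finite, the balance heuristic with random labels attains to first order the relative variance $(\sigma^2-\tau^2)/N$ of stratified sampling from the whole pool. This holds even for a continuum of labels, where no proposal is selected twice. Under \eqref{eq:kappa}, the second-order price of not evaluating the pool is governed by $\kappa$, and $K$ plays no role.

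The quadratic cost of $\ZBH$ is not needed in order to improve on $\ZRB$. If $\Delta_{N_0}<0$ and $N_0$ divides $N$, the average of $N/N_0$ independent copies of size $N_0$ has smaller variance than $\ZRB$ with $N$ points, and it needs only $NN_0$ proposal evaluations. Grouping proposals to save evaluations goes back at least to \citet{E15}, and Corollary \ref{cor:sign} supplies a sufficient group size.

Some questions remain. For infinite pools we have only shown that the moment conditions in Theorem \ref{thm:exp}(b) are sufficient. The lower bound in \eqref{eq:sharp} is optimal uniformly in $N$, but we have not found its best form for each fixed $N$. Lastly, the best constant in Theorem \ref{thm:dm}(b) lies between $1/(15e)$ and $1-1/e$, and we have not determined the smallest $N$ for which \eqref{eq:conj} fails.

\appendix
\section*{Appendix 1: Proofs}

Expressions that carry a factor $w$ or $\pi$ are set to zero where $\pi=0$.

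\subsection*{Proof of Theorem \ref{thm:exp}}

We need two lemmas. Define
\[
\xi=E_\pi\left(\frac{r_{L_1}}{\bar r}\right),\qquad g=w\left(\frac1{\bar r}-1\right),\qquad R_N=E\{\var_{q_{L_1}}(g)\},
\]
and, as functions of $x$,
\[
\widehat m=\frac{\sum_nm_{L_n}r_{L_n}}{\sum_nr_{L_n}},\qquad
b_N=E(\widehat m)-\bar m=E\left\{m_{L_1}r_{L_1}\left(\frac1{\bar r}-1\right)\right\}.
\]
Thus $b_N$ is the bias of a self-normalised importance sampler on the label space. Identity \eqref{eq:id1} below is the variance formula of \citet{E19} and \citet{ME19}. We work mostly with the refinement \eqref{eq:id2}.

\begin{lemma}\label{lem:id}
For every $N$,
\begin{equation}\label{eq:id1}
N\Delta_N=D_N-\var(\xi),\qquad \var(\xi)\le N-1.
\end{equation}
If $D_N<\infty$, then
\begin{equation}\label{eq:id2}
N\Delta_N=-\tau^2+R_N-2E_\pi(b_N),\qquad0\le R_N\le D_N,\qquad|E_\pi(b_N)|\le\tau D_N^{1/2}.
\end{equation}
\end{lemma}

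\begin{proof}
We have $\ZBH/Z=N^{-1}\sum_n(w/\bar r)(X_n)$. Given the labels, the terms are independent and their average has mean $\int(w/\bar r)\bar r\psi=1$. Hence
\begin{equation}\label{eq:cond}
N\var(\ZBH/Z)=E\{\var_{q_{L_1}}(w/\bar r)\}.
\end{equation}
Let $f$ be a non-negative or integrable function of $x$ and the labels, symmetric in the labels. By exchangeability,
\begin{equation}\label{eq:sym}
E\int fq_{L_1}=E\int f\bar r\psi.
\end{equation}
For $f=(w/\bar r)^2$ this equals $1+\sigma^2+D_N$. Also $\int(w/\bar r)q_{L_1}=\xi$, which lies in $[0,N]$ and has mean one. This proves \eqref{eq:id1}.

Now let $D_N<\infty$. Since $E\{(1-\bar r)^2/\bar r\}=\delta_N$ and $E(1-\bar r)=0$, equation \eqref{eq:sym} gives
\begin{equation}\label{eq:three}
E\int g^2q_{L_1}=D_N,\qquad E\int gq_{L_1}=0,\qquad E\int wgq_{L_1}=0.
\end{equation}
In particular $R_N\le D_N$. The functions $w$, $g$ and $m_{L_1}$ are square integrable with respect to $E\int(\cdot)\,q_{L_1}$, which justifies the uses of Fubini's theorem here and below. By \eqref{eq:three},
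\[
E\{\cov_{q_{L_1}}(w,g)\}=-E\left(m_{L_1}\int gq_{L_1}\right)=-E_\pi(b_N).
\]
Substituting $w/\bar r=w+g$ in \eqref{eq:cond} and using \eqref{eq:anova} gives the identity in \eqref{eq:id2}. By \eqref{eq:three} we may replace $m_{L_1}$ by $m_{L_1}-1$ in the last display. The Cauchy--Schwarz inequality then gives $|E_\pi(b_N)|\le\tau D_N^{1/2}$.
\end{proof}

The second lemma starts from the Laplace transform formula for a negative moment \citep{C81}.

\begin{lemma}\label{lem:delta}
Fix $x$ with $\pi(x)>0$ and $\delta_M(x)<\infty$. At this point $\delta_N$ decreases to zero, $N\delta_N\to\chi-1\in[0,\infty]$, and
\begin{equation}\label{eq:deltabound}
N\delta_N\le2(\chi-1)+M\chi\delta_M\qquad(N\ge M).
\end{equation}
\end{lemma}

\begin{proof}
Write $r=r_L(x)$, which is positive with mean one. The function $\phi(t)=E(e^{-tr})$ decreases strictly from one to zero, and $E(1/\bar r)=N\int_0^\infty\phi(t)^Ndt$. For $u=\phi(t)$ put
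\[
F(u)=E(re^{-tr}),\qquad G(u)=\frac u{F(u)}-1.
\]
Changing variables from $t$ to $u$ gives
\begin{equation}\label{eq:rep}
\delta_N=\int_0^1Nu^{N-1}G(u)\,du=\int_0^1G(v^{1/N})\,dv.
\end{equation}
The ratios $F(u)/u$ and $F'(u)=E(r^2e^{-tr})/E(re^{-tr})$ are means of $r$ under exponentially tilted laws. They are therefore non-increasing in $t$, and as $t\downarrow0$ they tend to $1$ and $\chi$ respectively. It follows that $G$ is non-negative and non-increasing with $G(1-)=0$, and that
\begin{equation}\label{eq:F}
F(u)\ge1-\chi(1-u),\qquad\lim_{u\uparrow1}\frac{G(u)}{1-u}=\chi-1.
\end{equation}
By the second form of \eqref{eq:rep} and dominated convergence, $\delta_N$ decreases to zero.

Let $0<u_0<1$ and $N\ge M$. On $(0,u_0)$ the measure $Mu^{M-1}du$ has mass $u_0^M$, the function $(N/M)u^{N-M}$ is non-decreasing, and $G$ is non-increasing. Chebyshev's integral inequality gives
\begin{equation}\label{eq:tail}
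\int_0^{u_0}Nu^{N-1}G(u)\,du\le u_0^{N-M}\delta_M.
\end{equation}
So $(0,u_0)$ contributes nothing to the limit of $N\delta_N$. Moreover $\int_{u_0}^1N^2u^{N-1}(1-u)\,du$ is at most one and tends to one. Letting $u_0\uparrow1$ and using \eqref{eq:F} yields $N\delta_N\to\chi-1$.

For \eqref{eq:deltabound} we may assume $\chi<\infty$. Take $s=1/(2\chi)$ and $u_0=1-s$. On $[u_0,1)$, \eqref{eq:F} gives $F\ge1/2$ and $u-F\le(\chi-1)(1-u)$. Hence $G(u)\le2(\chi-1)(1-u)$ there, and this interval contributes at most $2(\chi-1)$ to $N\delta_N$.

For the other interval put $k=N-M+1$, so that $N\le Mk$. We have $ks(1-s)^{k-1}\le1/2$: for $k=1$ because $s\le1/2$, and for $k\ge2$ because the maximum over $s$ is $(1-1/k)^{k-1}$. Thus $Nu_0^{N-M}\le M\chi$, and \eqref{eq:tail} completes the proof.
\end{proof}

\begin{proof}[Proof of the theorem]
(a) By \eqref{eq:id1}, the variance is finite exactly when $D_N$ is. If $D_M<\infty$, Lemma \ref{lem:delta} and dominated convergence show that $D_N$ decreases to zero. Inequality \eqref{eq:first} follows from \eqref{eq:id2}.

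(b) By \eqref{eq:deltabound}, $0\le R_N\le D_N\le C_2/N$. Next we bound $b_N$; bounds of this type for self-normalised estimators are standard \citep[cf.][]{A17}. From $1/\bar r-1=(1-\bar r)+(1-\bar r)^2/\bar r$ and exchangeability,
\begin{equation}\label{eq:b}
Nb_N=E\{m_Lr_L(1-r_L)\}+NE\{\widehat m(1-\bar r)^2\}.
\end{equation}
Adding a constant to $m$ leaves $b_N$ unchanged, so in bounding it we may suppose $0\le m\le\omega=\osc(m)$. The first term in \eqref{eq:b} then lies in $[-\omega\chi,\omega]$, and the second lies in $[0,\omega(\chi-1)]$. Hence $N|b_N|\le\omega\chi$, and \eqref{eq:second} follows from \eqref{eq:id2}.

We turn to the limit. Where $\chi(x)<\infty$, the variables $N(1-\bar r)^2$ are uniformly integrable, since they converge in law to a limit with the same mean. Also $\widehat m$ is bounded and converges almost surely to $\bar m$. By \eqref{eq:b},
\[
Nb_N\to\bar m-E(m_Lr_L^2)+\bar m(\chi-1)=-E\{(m_L-\bar m)r_L^2\}.
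\]
By domination, $-2NE_\pi(b_N)$ converges to the second term of \eqref{eq:B}.

Given the labels, let $Y$ and $Y'$ be independent draws from $q_{L_1}$. Set $W_N=N^{1/2}g(Y)$ and $W_N'=N^{1/2}g(Y')$, so that $NR_N=E\{(W_N-W_N')^2\}/2$. Condition on $(L_1,Y,Y')$ and apply the central limit theorem and the law of large numbers to $L_2,\dots,L_N$. The pair $(W_N,W_N')$ converges in law to a pair $(W,W')$ that is conditionally centred Gaussian, with the conditional covariance of
\[
\left(w(Y)\{r_{L'}(Y)-1\},\ w(Y')\{r_{L'}(Y')-1\}\right),
\]
where $L'$ is independent of $(L_1,Y,Y')$. The convergence then also holds unconditionally. By \eqref{eq:three}, Lemma \ref{lem:delta} and domination,
\[
E(W_N^2)=ND_N\to E_\pi\{w(\chi-1)\}=E(W^2)<\infty,
\]
and likewise for $W_N'$. So the squares are uniformly integrable and $NR_N\to E\{(W-W')^2\}/2$. This is the first term of \eqref{eq:B}.

(c) For a finite pool $r_l\le1/\min_k\alpha_k$, so $m$ and $\chi$ are bounded. Also $1+\sigma^2+D_1=\sum_l\alpha_l\int\pi^2/q_l$. If this sum is finite, then so is $C_2$ with $M=1$. If instead $\int\pi^2/q_l=\infty$ for some $l$, the conditional variance of $\ZBH$ is infinite when all the labels equal $l$, an event of probability $\alpha_l^N>0$.
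\end{proof}

\subsection*{Proof of Theorem \ref{thm:sharp}}

The following lemma is known. It is the $\chi^2$ contraction bound of \citet{AZ24}, and it also follows from the oscillation inequality of \citet{H63}. We include the short argument along Hopf's lines.

\begin{lemma}\label{lem:hopf}
For a finite pool satisfying \eqref{eq:kappa}, $\tau\le\rho\sigma$.
\end{lemma}

\begin{proof}
If the likelihood ratio of two probability laws lies in $[a,\kappa^2a]$, then by convexity their total variation distance is at most
\[
\frac{(\kappa^2a-1)(1-a)}{(\kappa^2-1)a}=\frac{\kappa^2+1-\kappa^2a-1/a}{\kappa^2-1}\le\rho.
\]
This applies to any two proposals, and to the label laws $\{\alpha_lr_l(x)\}_l$ at any two points $x$. Define $T:L^2(\alpha)\to L^2(\psi)$ by $Th=\sum_l\alpha_lr_lh_l$, with adjoint $(T^*f)_l=\int fq_l$. Each of $T$ and $T^*$ multiplies oscillations by at most $\rho$. Hence the eigenvalues of $T^*T$ on centred vectors are at most $\rho^2$, and $\|Th\|\le\rho\|h\|$ for centred $h$. Since $m-1=T^*(w-1)$, we get $\tau^2=\langle w-1,T(m-1)\rangle\le\sigma\rho\tau$.
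\end{proof}

\begin{proof}[Proof of the theorem]
Put $\theta=\kappa-1$, $c=N/\theta$ and
\[
c_N=\max_{0\le z\le1}Nz(1-z)^N=\left(\frac N{N+1}\right)^{N+1}\in\left[\frac14,\frac1e\right).
\]

\emph{Step 1: upper bound in \eqref{eq:kant}.} By \eqref{eq:Gamma}, $\Gamma_N=\max_pH(p)$ with $H(p)=E\{(Np-J)/(c+J)\}$. For $y=1-s$, the binomial generating function gives
\[
E\{(Np-J)y^J\}=Np(1-p)s(1-ps)^{N-1}.
\]
Since $1/(c+J)=\int_0^1y^{c+J-1}dy$,
\begin{equation}\label{eq:H}
H(p)=Np(1-p)\int_0^1(1-s)^{c-1}s(1-ps)^{N-1}ds=\theta E\{p(1-p)S(1-pS)^{N-1}\},
\end{equation}
where $S\sim Beta(1,c)$ has mean $1/(c+1)$. Let $z=p\{1+(N-1)s\}/N\in[0,1]$. The arithmetic--geometric mean inequality gives $(1-p)(1-ps)^{N-1}\le(1-z)^N$, and therefore
\[
p(1-p)(1-ps)^{N-1}\le\frac{Nz(1-z)^N}{1+(N-1)s}\le\frac{c_N}{1+(N-1)s}.
\]
The map $s\mapsto s/\{1+(N-1)s\}$ is concave. By \eqref{eq:H} and Jensen's inequality,
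\[
H(p)\le\frac{\theta c_N}{c+N}=\frac{c_N\theta^2}{N\kappa},
\]
which is the required bound.

\emph{Step 2: lower bound in \eqref{eq:kant}.} With $J'\sim Binom(N-1,p)$, equation \eqref{eq:H} reads
\[
H(p)=Np(1-p)E\left\{\frac1{(c+J')(c+J'+1)}\right\}.
\]
Taking $p=1/(N+1)$ and keeping only the term $J'=0$ gives
\begin{equation}\label{eq:largekappa}
\Gamma_N\ge\frac{c_N\theta^2}{N(N+\theta)}.
\end{equation}
This equals the upper bound when $N=1$, and for each $N$ it is asymptotic to it as $\kappa\to\infty$. If $\theta\ge N$, then $N+\theta\le2\kappa$ and \eqref{eq:largekappa} is at least $\theta^2/(8\kappa N)$. If $\theta\le N$, then $c\ge1$, and Jensen's inequality gives $H(p)\ge Np(1-p)/\{2(c+Np)^2\}$. At $p=1/(\kappa+1)$ the right side equals $\theta^2/(8\kappa N)$.

\emph{Step 3: proof of \eqref{eq:sharp}.} Fix $x$ and let $a=\inf_lr_l(x)$. Then $r_L(x)$ has mean one and lies in $[a,\kappa a]$. The function $1/\bar r$ is convex in each $r_{L_n}(x)$. Its expectation therefore does not decrease when these variables are replaced, one at a time, by independent variables on $\{a,\kappa a\}$ with mean one. The probability $p$ of the upper value satisfies $a(1+\theta p)=1$, so $\delta_N(x)\le H(p)\le\Gamma_N$. Consequently
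\begin{equation}\label{eq:DN}
N\Delta_N\le D_N\le(1+\sigma^2)\Gamma_N\le(1+\sigma^2)\frac{\theta^2}{e\kappa N}.
\end{equation}

For the lower bound, let $\widehat\sigma$ and $\widehat\tau$ be the values of $\sigma$ and $\tau$ when $\alpha$ is replaced by the empirical law of $L_{1:N}$. By \eqref{eq:anova} and Lemma \ref{lem:hopf},
\[
N\var(\ZBH/Z\mid L_{1:N})=\widehat\sigma^2-\widehat\tau^2\ge(1-\rho^2)\widehat\sigma^2.
\]
Since $E(\widehat\sigma^2)=\sigma^2+D_N\ge\sigma^2$, we obtain $N\Delta_N\ge-\rho^2\sigma^2$. Letting $N\to\infty$ and using Theorem \ref{thm:exp}(a) shows that $\tau\le\rho\sigma$ also holds for infinite pools.

\emph{Step 4: proof of \eqref{eq:rem}.} Fix $x$ and $a$ as in Step 3. The variables $U_n=(m_{L_n}-\bar m)r_{L_n}$ are independent and centred. Writing $\bar U$ for their average, $b_N=E(\bar U/\bar r)=E\{\bar U(1-\bar r)/\bar r\}$. By the Cauchy--Schwarz inequality and $a\le r_l\le\kappa a$,
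\[
b_N^2\le\delta_NE\left(\frac{\bar U^2}{\bar r}\right)\le\frac{\delta_NE(U_1^2)}{aN}\le\frac{\kappa\delta_N}NE\{r_L(m_L-\bar m)^2\}\le\frac{\kappa\delta_N}NE\{r_L(m_L-1)^2\}.
\]
The last expectation integrates to $\tau^2$ against $\psi$. A second use of the Cauchy--Schwarz inequality gives $|E_\pi(b_N)|\le\tau(\kappa D_N/N)^{1/2}$. Combining this with \eqref{eq:id2}, \eqref{eq:DN} and $\tau\le\rho\sigma\le\theta\sigma/\kappa$,
\[
|N\Delta_N+\tau^2|\le\left(e^{-1}+2e^{-1/2}\right)(1+\sigma^2)\frac{\theta^2}{\kappa N},
\]
and $e^{-1}+2e^{-1/2}<1.6$.

\emph{Step 5: optimality.} Let $p\in(0,1)$ maximise $H$ and put $a=1/(1+\theta p)$, so that $a<1<\kappa a$. Take $\mathcal X=[0,1]$ with Lebesgue measure, and $\alpha=(p,1-p)$. Let $q_1=\kappa a$ and $q_2=a$ on $[0,\varepsilon]$, and let each density be constant on $(\varepsilon,1]$. For small $\varepsilon$ both take values in $[a,\kappa a]$, and $\psi\equiv1$. If $\pi$ is uniform on $[0,\varepsilon]$, then $1+\sigma^2=1/\varepsilon$ and $D_N=\Gamma_N/\varepsilon$. By \eqref{eq:id1},
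\[
\frac{N\Delta_N}{1+\sigma^2}\ge\Gamma_N-(N-1)\varepsilon,
\]
so $\Gamma_N$ cannot be lowered.

For the lower bound take a two-point space with $q_1=(\kappa,1)/(\kappa+1)$, $q_2=(1,\kappa)/(\kappa+1)$ and $\alpha$ uniform. Let $\pi=(1+\sigma,1-\sigma)/2$ with $0<\sigma<1$. Then $m_1=1+\rho\sigma$ and $m_2=1-\rho\sigma$. Hence $\tau=\rho\sigma$, and $N\Delta_N\to-\rho^2\sigma^2$ by Theorem \ref{thm:exp}(a).
\end{proof}

\subsection*{Proof of Proposition \ref{prop:unif}}

\begin{proof}
By \eqref{eq:id1}, $N\Delta_N\le D_N\le(1+\sigma^2)\esssup\delta_N$. Conversely, let $t<\esssup\delta_N$. Since $\mu$ is non-atomic, the set $\{\delta_N>t\}$ has subsets $A$ of arbitrarily small positive mass $\varepsilon=\int_A\psi$. The target $\pi=\psi\mathbf 1_A/\varepsilon$ has $1+\sigma^2=1/\varepsilon$, and \eqref{eq:id1} gives $N\Delta_N/(1+\sigma^2)\ge t-(N-1)\varepsilon$. This proves the identity.

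The uniform bound is therefore equivalent to $N\delta_N\le C$ almost everywhere, for every $N$. If $\chi=E(r_L^2)$ and $\delta_1=E(1/r_L)-1$ are essentially bounded, this follows from \eqref{eq:deltabound}. Conversely, it implies $\delta_1\le C$, and then $\chi-1\le C$ by the limit in Lemma \ref{lem:delta}.
\end{proof}

\subsection*{Proof of Corollary \ref{cor:sign}}

\begin{proof}
The statements about the sign follow from \eqref{eq:first} and \eqref{eq:second}; if the variance is infinite at some $N$, then $\Delta_N=\infty$ there. For the last claim, note that $\mathrm{KL}(\pi\,\|\,\psi)\le\log(1+\sigma^2)$ is finite, and
\[
\mathrm{KL}(\pi\,\|\,\psi)-\mathrm{KL}(\pi\,\|\,\psi_\beta)=E_\pi\{\log(\psi_\beta/\psi)\}\le\log\int m_l\,\beta(dl).
\]
If $\tau=0$ and $\beta\ll\alpha$, the right side is zero, so $\alpha$ is a minimiser. If $\tau>0$, take $\beta(dl)=m_l\,\alpha(dl)$, for which $\psi_\beta/\psi=\bar m$. Jensen's inequality gives $\log\bar m\ge E(r_L\log m_L)$. Hence $E_\pi(\log\bar m)\ge E(m_L\log m_L)>0$, and $\alpha$ is not a minimiser.
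\end{proof}

\subsection*{Proof of Proposition \ref{prop:small}}

\begin{proof}
Relabel so that $p=\alpha_1$ is the smallest weight. On $\{0,1\}$ take $\pi(1)=1$, $q_1(1)=1-\varepsilon$ and $q_l(1)=1$ for $l\ge2$. If $J\sim Binom(N,p)$ counts the labels equal to one, then $\ZBH/Z=\sum_nX_n/(N-J\varepsilon)$. Hence
\[
N\Delta_N=E\left\{\frac{NJ\varepsilon(1-\varepsilon)}{(N-J\varepsilon)^2}\right\}-\frac{p\varepsilon}{1-p\varepsilon}
=-p(1-p)\left(1-\frac2N\right)\varepsilon^2+O(\varepsilon^3).
\]
This is negative for small $\varepsilon$ when $N\ge3$. For $N=2$ its exact value is
\[
p(1-p)\varepsilon^3\left\{\frac p{(1-\varepsilon)(1-p\varepsilon)}-\frac1{(2-\varepsilon)^2}\right\},
\]
which is negative for small $\varepsilon$ when $p<1/4$. By continuity, the sign persists if $q_l(1)$ is lowered slightly for $l\ge2$, and all the proposals are then positive.

Now let $N=K=2$ and $p=\alpha_1\in[1/4,3/4]$. Put
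\[
h=2p-1,\qquad P=2p(1-p),\qquad q=\frac{q_1+q_2}2,\qquad d=\frac{q_1-q_2}{q_1+q_2},
\]
so that $\psi=q(1+hd)$ and $|h|\le1/2$. By \eqref{eq:id1}, $2\Delta_2=D_2-P\{E_\pi(d)\}^2$. Where $\pi>0$ we have $|d|<1$ and
\[
\delta_2=(1+hd)\left\{\frac{p^2}{1+d}+P+\frac{(1-p)^2}{1-d}\right\}-1=Pd^2\,\frac{1-hd}{1-d^2}\ge Pd^2\,\frac{1+hd}{1+2hd}.
\]
The inequality holds because $(1-hd)(1+2hd)-(1-d^2)(1+hd)=d^2(1+hd-2h^2)\ge0$. The function $f=q(1+2hd)=2\psi-q$ is a probability density, positive where $\pi$ is. By the Cauchy--Schwarz inequality, $D_2\ge P\int\pi^2d^2/f\ge P\{E_\pi(d)\}^2$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:dm}}

\begin{proof}
(a) Suppose that $j$ of the labels equal one. The mixture of the sampled proposals then gives mass $(c+j)/(2c+N)$ to the point $1$. The importance weights at $0$ and $1$ differ by
\[
\frac{c+N}{c+N-j}-\frac c{c+j}=(2c+N)f_j,\qquad f_j=\frac j{(c+j)(c+N-j)}.
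\]
Every proposal satisfies $q_l(0)q_l(1)=c(c+N)/(2c+N)^2$. The conditional variance of $\ZBH/Z$ is therefore $c(c+N)f_j^2/N$, and its conditional mean is one. The estimator $\ZDM$ corresponds to $j=1$, so
\[
\frac{\var(\ZBH)}{\var(\ZDM)}=E\left\{\left(\frac{f_J}{f_1}\right)^2\right\},\qquad J\sim Binom(N,1/N).
\]
From the definition of $f_j$ we have $f_0=0$ and
\begin{equation}\label{eq:fj}
\frac{f_j}{f_1}\le(1+c)\frac{N-1}{N-j}\quad(1\le j<N),\qquad\frac{f_N}{f_1}\le(1+c)\frac Nc.
\end{equation}

For $N=8$, the terms $\Pr(J=j)\{7/(8-j)\}^2$ for $j=1,\dots,7$ are at most
\[
0.3927,\quad0.2673,\quad0.1100,\quad0.0307,\quad0.0063,\quad0.0011,\quad0.0002,
\]
and their sum is below $0.81$. Also $\Pr(J=8)(N/c)^2=1/64$. The ratio of variances is thus at most $(65/64)^2(0.81+1/64)<0.86$.

As $N\to\infty$, we have $f_j/f_1\to1$ and $\Pr(J=j)\to e^{-1}/j!$ for each fixed $j\ge1$. Moreover $\Pr(J=j)\le1/j!$, and \eqref{eq:fj} gives $f_j/f_1\le2j^3$ for all $1\le j\le N$. By dominated convergence the ratio tends to $1-1/e$.

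(b) By \eqref{eq:cond},
\begin{equation}\label{eq:pairs}
N\var(\ZBH/Z)=\frac1{2N}\sum_{l=1}^N\iint q_l(x)q_l(y)\,E(V_{xy}^2\mid L_1=l),\qquad V_{xy}=\frac{w(x)}{\bar r(x)}-\frac{w(y)}{\bar r(y)}.
\end{equation}
The same expression with $V_{xy}$ replaced by $w(x)-w(y)$ equals $N\var(\ZDM/Z)$.

Let $N_k$ count the labels equal to $k$. Then $\bar r(x)=\sum_k\{r_k(x)/N\}N_k$ is a convex combination of the counts. Let $A_l=\{L_1=l,\ N_l=1\}$, so that $\Pr(A_l\mid L_1=l)=(1-1/N)^{N-1}\ge1/e$. Given $A_l$, each $N_k$ with $k\ne l$ is $Binom(N-1,1/(N-1))$. It has mean one and factorial moments at most one, so its fourth moment is at most $1+7+6+1=15$. By convexity, for every $x$,
\[
E\{\bar r(x)\mid A_l\}=1,\qquad E\{\bar r(x)^4\mid A_l\}\le15.
\]
The first identity gives $w(x)-w(y)=E\{\bar r(x)\bar r(y)V_{xy}\mid A_l\}$. By the Cauchy--Schwarz inequality,
\[
\{w(x)-w(y)\}^2\le15\,E(V_{xy}^2\mid A_l)\le15e\,E(V_{xy}^2\mid L_1=l).
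\]
Inserting this in \eqref{eq:pairs} completes the proof.
\end{proof}

\end{document}
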